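# Uncertainty Quantification under the Aperture Problem: A Bernstein–von Mises Theorem for Gaussian Winds and Analytic Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atmospheric motion vectors are inferred from the deformation of tracer images, and their errors must be known before they are assimilated. With one tracer, the likelihood is constant along an infinite-dimensional set of winds. This is the aperture problem. We determine the small-noise behaviour of the posterior at a point in an idealized model. The domain is periodic, the reference image is known and real-analytic, the noise is white, and the displacement is drawn from a known Gaussian prior of fractional Brownian type with exponent $H>0$. In every dimension, and even with one tracer, the posterior concentrates on the true displacement up to the Euclidean symmetries of the image. For a planar scalar image without symmetry, we then prove a Bernstein–von Mises theorem with two rates. At noise level $\varepsilon$, the posterior spread is of order $\varepsilon^{H/(H+1)}$ across the level line and $\varepsilon^{H/(H+1)^2}$ along it. The constants are explicit, which gives the optimal expected endpoint error in closed form. Under a nondegeneracy condition and a bound on $H$, the theorem extends to other dimensions and numbers of tracers.

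## 1. Introduction

This paper concerns a general question in Bayesian uncertainty quantification. A vector field is observed through fewer scalar functions than it has components, so that at each point it can slide along a level set without changing the likelihood. How large is the posterior error in these directions? One expects it to be fixed by the prior, however small the noise.

We show that this expectation is generally wrong when the field is drawn from a Gaussian prior of finite smoothness. Small-scale fluctuations of the field appear in the data multiplied by the local gradient of the observation function. Their amplitude therefore acts as an additional tracer.

The motivation comes from atmospheric motion vectors (AMVs). Héas, Cérou and Rousset [8] combine an image-warping likelihood with a fractional Brownian prior and seek the posterior expected error of each wind vector. They approximate it by low-temperature sampling, whose limit is a Gaussian approximation, and ask when this is adequate for a non-Gaussian posterior. Their likelihood suffers from the aperture problem of optical flow [9]. There, as in [17], the expected error is obtained by simulation.

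Consistency and Bernstein–von Mises theorems for nonlinear inverse problems usually rest on injectivity of the forward map [10, 11]. For flows observed through advection and diffusion, Borggaard, Glatt-Holtz and Krometis [2] prove consistency with two tracers having independent gradients, and ask what the posterior does with only one. Anderes and Chatterjee [1] use quadratic variations in the situation opposite to ours, with a rough image and a smooth deformation.

The closest work concerns diffusions in one time variable. Picard [15] constructed a filter with two time scales that exploits the quadratic variation of a non-injective observation; see also [3]. For injective observations, he studied efficiency by the stochastic calculus of variations [14]. The information that noisy data carry about a volatility was computed in [5, 16]. We borrow all these ideas, but the fields considered here have no semimartingale structure.

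Our first contribution is Theorem 3.1. For every periodic analytic image, the posterior concentrates on the orbit of the truth under the isometries that preserve the image. This answers the analogue, for the warping model, of the question in [2].

The second and main contribution is Theorem 4.1, which gives the limit law of the posterior at a point, including the directions in which the likelihood is flat. It assumes that the image has no symmetry. It also needs a nondegeneracy condition and a bound on $H$, both automatic for planar flow with one tracer. We are not aware of an earlier result of this kind for random fields.

Section 2 defines the model. Sections 3 and 4 prove the two theorems, and Section 5 applies them to AMVs. Two technical lemmas are proved in the appendix.

## 2. General Framework and Objectives

### 2.1. A Bayesian model

Let $\mathbb T^D=\mathbb R^D/\mathbb Z^D$, $H>0$, $\alpha=H+D/2$ and $\Lambda=(1-\Delta)^{1/2}$. Let $z=(W^0,W)$ be a standard white noise on $\mathbb T^D$ with values in $\mathbb R^p\times\mathbb R^k$. The unknown field and the observation are
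$$\theta=\Lambda^{-\alpha}W^0,\qquad Y(x)=F(x,\theta(x))+\varepsilon W(x),$$
where $F\in C^\infty(\mathbb T^D\times\mathbb T^p,\mathbb R^k)$ is known. The prior is the periodic counterpart of a fractional Brownian field with independent components. Its Cameron–Martin norm is $\|v\|_{\mathbb H}=\|\Lambda^\alpha v\|_{L^2}$.

We study the point $x=0$. For a function $u(x,a)$, we write $u(\theta)$ for the field $x\mapsto u(x,\theta(x))$ and $u(a)$ for $u(0,a)$. The gradient $\nabla$ is taken in $a$. We set
$$I=F(0,\cdot),\qquad J=\nabla F,\qquad G=JJ^\top .$$
**Throughout, $I$ is real-analytic.** Let $\mathcal S$ be the group of Euclidean isometries of $\mathbb R^p$ that preserve $I$. We say that $I$ *has no symmetry* if $\mathcal S$ consists only of the translations by $\mathbb Z^p$.

### 2.2. The objective: the law of the error at a point

Let $a^\star=\theta(0)\in\mathbb T^p$, and let $\mu$ be its conditional law given $Y$. We seek the behaviour of $\mu$ as $\varepsilon\to0$, and of the smallest achievable expected error
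$$\mathcal E=\min_{a'}\int|a-a'|\,\mu(da).$$
Differences on the torus are shortest representatives. Probabilities refer to the joint law of $(\theta,W)$. The relevant scales are
$$h=\varepsilon^{1/\alpha},\qquad \ell=h^\nu,\qquad \nu=\frac{D}{2H+D},\qquad N=(\ell/h)^D=\ell^{-2H}.$$

### 2.3. Filters: two estimates

For random variables, $O(\cdot)$ and $o(\cdot)$ hold in $L^j(\mathbb P)$ for every finite $j$, uniformly in $x$. An event is *negligible* if its probability is $O(\varepsilon^j)$ for every $j$. Fix $0<\beta<\min(H,1)$, so that $\theta(x)-\theta(x')=O(|x-x'|^\beta)$.

For a symbol $m(\rho)$, $\rho\ge0$, put
$$m_t=m(t\Lambda),\qquad \int_* m=(2\pi)^{-D}\int_{\mathbb R^D}m(|\omega|)\,d\omega .$$
A *low-pass* symbol is smooth, compactly supported and equal to $1$ near $0$. We fix one, $\phi$, with values in $[0,1]$. A *band* symbol belongs to $C_c^\infty(0,\infty)$ and may be matrix-valued. With $c_0=\int_*(1+\rho^{2\alpha})^{-1}$, scaling gives
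$$\int_*(\lambda+\rho^{2\alpha})^{-1}=c_0\lambda^{\nu-1}.\tag{2.1}$$

**Lemma 2.1.** *Let $m$ be smooth, zero near $0$ and constant near infinity, and let $u(x,a)$ be smooth. As $t\to0$,*
$$m_t\theta=O(t^H),\qquad m_t[u(\theta)]=\nabla u(\theta)\cdot m_t\theta+O(t^{H+\beta}).$$

A *quadratic field at scale $t$* is a finite sum
$$q=t^D\sum\big(m_tz\cdot m'_tz-\mathbb E[m_tz\cdot m_t'z]\big)$$
with band symbols $m,m'$. Its *symbol* $Q(\rho)$ is the quadratic form $\sum m(\rho)z\cdot m'(\rho)z$ on $\mathbb R^{p+k}$. We write $|Q|$ for the Hilbert–Schmidt norm of the associated symmetric matrix.

**Lemma 2.2.** *Let $K$ be low-pass, $u$ smooth, and $q$ a quadratic field at scale $t$. If $s\to0$ and $t/s\to0$, then*
$$K_sq=O\big((t/s)^{D/2}\big),\qquad (s/t)^D\,\mathbb E|K_sq(x)|^2\to2\int_*K^2\int_*|Q|^2,$$
$$K_s[u(\theta)q]=u(\theta)K_sq+O\big(t^H+s^\beta(t/s)^{D/2}\big).$$

## 3. Roughness and Identifiability

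**Theorem 3.1.** *For all $D,p,k\ge1$, $H>0$, $\eta>0$ and $j\ge0$,*
$$\varepsilon^{-j}\,\mu\{a:\operatorname{dist}(a,\mathcal Sa^\star)>\eta\}\to0\quad\text{in probability}.$$

The symmetries cannot be removed in general. If $F(x,a)=I(a)$, each element of $\mathcal S$ leaves $Y$ unchanged and maps the prior to an equivalent measure.

Let $\mathcal A$ be the smallest family of functions of $(x,a)$ that contains the components of $F$ and is closed under $(u,u')\mapsto\nabla u\cdot\nabla u'$. Let $L(a)=\operatorname{span}\{\nabla u(a):u\in\mathcal A\}$. By analyticity, the set $\mathcal O$ on which $\dim L(a)$ is maximal is open and has full measure.

### 3.1. Geometry: what the gradients determine

**Lemma 3.2.** *(i) On $\mathcal O$, the space $L(a)$ is a constant $L$, and $I$ is invariant under translations by $L^\perp$.*

*(ii) If $a\in\mathcal O$ and $u(a')=u(a)$ for all $u\in\mathcal A$, then $a'\in\mathcal Sa$.*

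*Proof.* (i) Near a point of $\mathcal O$, choose $u_1,\dots,u_d\in\mathcal A$ whose gradients form a basis of $L(a)$, and put $U=(u_1,\dots,u_d)$. Locally, every $u\in\mathcal A$ is a function of $U$. In particular, $\nabla u_i\cdot\nabla u_j=g^{ij}(U)$.

We first check the classical property of horizontal geodesics [13]. Let $(y(t),\pi(t))$ solve Hamilton's equations for $\frac12\sum g^{ij}(y)\pi_i\pi_j$, with $y(0)=U(a)$. Solve $\dot a=\sum\pi_i\nabla u_i(a)$ starting from $a$. Then $U(a(t))=y(t)$, and
$$\ddot a=\sum\dot\pi_i\nabla u_i+\tfrac12\sum\pi_i\pi_j\nabla(g^{ij}\circ U)=0 .$$
Hence, for $w\in\{u_1,\dots,u_d\}$, $u\in\mathcal A$ and small $t$, the value $u(a+t\nabla w(a))$ depends on $a$ only through $U(a)$. Differentiating along a smooth vector field $v(a)\perp L(a)$ gives
$$\nabla u(a+t\nabla w)\cdot(v+t\,\nabla^2w\,v)=0.\tag{3.1}$$
By analyticity, this holds for every real $t$.

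Straight lines on the torus are recurrent. A continuous periodic function that tends to zero along a line therefore vanishes on the whole line. Dividing (3.1) by $t$ and letting $t\to\infty$ shows that this applies to the coefficient of $t$. Thus
$$\nabla u(a+t\nabla w(a))\cdot v(a)=0\quad\text{for all }t.$$
Differentiate along $v$ once more. The same argument shows that the new coefficient of $t$, which is $\nabla^2u(a+t\nabla w)(\nabla^2w\,v,v)$, vanishes identically. Taking $u=w$ and $t=0$ gives $\nabla^2w\,v=0$.

All first derivatives of the vectors $\nabla u_i$ therefore lie in $L(a)$, so this space is locally a constant $L$. The derivatives of $I$ along $L^\perp$ vanish on an open set, hence everywhere. The same then holds for every element of $\mathcal A$, which proves (i).

(ii) By (i), we may work in the Euclidean space $L$. Choose $U$ as above, so that it is a chart near $a$. The Gram matrix $(g^{ij})$ has the same value at $a$ and $a'$, so $U$ is also a chart near $a'$. In both charts,
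$$\partial u/\partial u_i=\sum_j(g^{-1})_{ij}\,\nabla u_j\cdot\nabla u .$$
By induction, every derivative of an element of $\mathcal A$ is a fixed polynomial in elements of $\mathcal A$ and $1/\det g$. Thus $I$ and the $g^{ij}$ have the same Taylor series in the two charts.

The transition map from $a$ to $a'$ is consequently a local isometry preserving $I$. It is the restriction of a Euclidean isometry, which preserves $I$ everywhere by analyticity. $\square$

### 3.2. Estimation: iterated quadratic variations

**Lemma 3.3.** *For each $u\in\mathcal A$, there are $c>0$ and a field $\hat u$, computed from $Y$, such that $\hat u=u(\theta)+O(\varepsilon^c)$.*

*Proof.* Lemma 2.1 gives $\phi_hY=F(\theta)+O(h^H)$. Suppose the claim holds for $u$ and $u'$ with exponent $c$. Take a nonzero scalar band symbol $b$ and $t=\varepsilon^{c/(2H)}$. Let $v_t\asymp t^{2H}$ be the variance of a component of $b_t\theta(x)$. By Lemma 2.1,
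$$\frac{b_t\hat u\;b_t\hat u'}{v_t}=(\nabla u\cdot\nabla u')(\theta)+\frac{t^{2H}}{v_t}\sum_{i,j}(\partial_iu\,\partial_ju')(\theta)\,q_{ij}+O(t^\beta),$$
where the $q_{ij}$ are quadratic fields at scale $t$. Apply $\phi_{\sqrt t}$. By Lemmas 2.1 and 2.2, the result estimates $(\nabla u\cdot\nabla u')(\theta)$ with error $O(t^{H/2}+t^{D/4}+t^\beta)$. $\square$

*Proof of Theorem 3.1.* Let $B'\subset\mathcal O$ be a closed ball and $B\supset B'$ an open ball. By Lemma 3.2 and compactness, some finite vector $\mathbf u$ of elements of $\mathcal A$ maps $B'$ and $\mathbb T^p\setminus\mathcal SB$ to disjoint compact sets. Let $\Omega_\varepsilon$ be the event that $\hat{\mathbf u}(0)$ is closer to the first set. It depends only on $Y$, and by Lemma 3.3,
$$\{a^\star\in B'\}\setminus\Omega_\varepsilon\quad\text{and}\quad\Omega_\varepsilon\cap\{a^\star\notin\mathcal SB\}\quad\text{are negligible.}\tag{3.2}$$
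The second event has probability $\mathbb E[1_{\Omega_\varepsilon}\,\mu(\mathbb T^p\setminus\mathcal SB)]$. If $B$ has diameter less than $\eta$, Markov's inequality proves the claim on $\{a^\star\in B'\}$. Countably many such balls $B'$ cover $\mathcal O$, and $a^\star\in\mathcal O$ almost surely. $\square$

## 4. The Gaussian Limit of the Posterior

### 4.1. Two scales of fluctuation

Call $a$ *regular* if $J(a)$ has rank $\min(k,p)$ and $\partial_\tau G(a)\ne0$ for every nonzero $\tau\in\ker J(a)$. If one point is regular, the regular points form an open subset of $\mathcal O$ of full measure.

At a regular point, define a positive definite form on $\ker J(a)$ by
$$\mathcal I_a(\tau,\tau')=\frac12\int_*\operatorname{tr}\big[(\rho^{2\alpha}+G)^{-1}\partial_\tau G\,(\rho^{2\alpha}+G)^{-1}\partial_{\tau'}G\big].$$
Regarding this form as a symmetric operator, set
$$\mathcal N_a=\mathcal N\big(0,c_0G(a)^\nu\big)\otimes\mathcal N\big(0,c_0\mathcal I_a^{\nu-1}\big).$$
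This is a law on $\mathbb R^k\times\mathbb R^p$ whose second factor is supported on $\ker J(a)$. It depends continuously on $a$ in the Wasserstein distance $\mathcal W_1$.

**Theorem 4.1.** *Assume that $I$ has no symmetry, that a regular point exists, and that $H(D-2)<D$. There are estimators $\hat a=\hat a_\varepsilon(Y)$ such that the law $\tilde\mu$ of*
$$\Xi=\Big(\frac{I(a)-I(\hat a)}{h^H},\ \frac{a-\hat a}{\ell^H}\Big),\qquad a\sim\mu,$$
*satisfies $\mathcal W_1(\tilde\mu,\mathcal N_{a^\star})\to0$ in probability.*

*Remark 1.* Suppose that $p=k+1$, that $J$ has rank $k$ somewhere, and that $I$ has no symmetry. Then a regular point exists. Otherwise $G$, and hence every element of $\mathcal A$, would locally be a function of $I$. Lemma 3.2(i) would then give a line of translation symmetries.

The proof has two steps. We estimate suitable local coordinates of $a^\star$. We then construct variations of $(\theta,W)$ that leave $Y$ exactly unchanged, and whose Gaussian divergences are close to multiples of the estimation errors. Integration by parts yields Stein's characterization of the normal law, conditionally on $Y$.

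### 4.2. Localization

The condition on $H$ means $\nu H<1$. We can thus take $\beta>\nu H$, so that $h^\beta=o(\ell^H)$.

Fix a regular point $a_0$. Write $J_0=J(a_0)$, $G_0=G(a_0)$ and $k'=\min(k,p)$. We choose an orthonormal basis $n_1,\dots,n_p$ of $\mathbb R^p$ as follows.

* **Normal directions, $i\le k'$.** Take orthonormal eigenvectors $e_i$ of $G_0$ with eigenvalues $\lambda_i>0$. Set $n_i=J_0^\top e_i/\sqrt{\lambda_i}$ and $t_i=h$.
* **Tangential directions, $i>k'$.** Take orthonormal eigenvectors $n_i$ of $\mathcal I_{a_0}$ with eigenvalues $\lambda_i$. Set $t_i=\ell$.

Put $\sigma_i^2=c_0\lambda_i^{\nu-1}$. We drop the index $i$ while it is fixed.

Given $0<\eta<1$, choose a low-pass symbol $K$ such that
$$\Big|\int_*K-\lambda\sigma^2\Big|\le\eta,\qquad\int_*\rho^{-2\alpha}\big|\rho^{2\alpha}K-\lambda(1-K)\big|^2\le\eta^2.\tag{4.1}$$
By (2.1) and $2\alpha>D$, it suffices to modify $\lambda/(\lambda+\rho^{2\alpha})$ near zero and near infinity. Let $\chi$ be $t^D$ times the convolution kernel of $K_t$. It has frequencies $O(1/t)$, and
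$$|\chi(x)|\le C_j(1+|x|/t)^{-j}\ \text{ for all }j,\qquad\chi(0)\to\int_*K .$$
For a small parameter $\kappa$, chosen after $K$, put $b(\rho)=\phi(\kappa\rho)-\phi(\rho/\kappa)$.

Let $B_r$ be the ball of radius $r$ about $a_0$. For random variables $S=S_\varepsilon$, define
$$[\![S]\!]=\limsup_{r\to0}\,\limsup_{\varepsilon\to0}\ r^{-p}\,\mathbb E\big[1_{\{a^\star\in B_r\}}|S|\big].$$
We write $S\simeq S'$ if $\limsup_{\kappa\to0}[\![S-S']\!]\le C\eta$, with $C$ depending only on the model and $a_0$. Terms tending to zero in $L^2$ can be ignored in this relation.

Call $S$ *free* if it does not depend on the spatial mean of $\theta$. This mean is a standard Gaussian vector. Hence $a^\star$ has a uniformly bounded density given $W$ and the other Fourier modes of $\theta$. For free $S$ bounded in $L^2$ and smooth $u$, it follows that
$$[\![S]\!]\le C\limsup_\varepsilon\|S\|_2,\qquad[\![(u(a^\star)-u(a_0))S]\!]=0.\tag{4.2}$$

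For example, $\langle\chi n,\theta\rangle_{\mathbb H}=t^{-2H}(\rho^{2\alpha}K)_t\,n\cdot\theta(0)$, and the spatial mean contributes only $O(t^D)$ to it. Therefore (4.1) and (4.2) give
$$t^H\langle\chi n,\theta\rangle_{\mathbb H}\simeq\lambda\,t^{-H}(1-K)_t\,n\cdot\theta(0).\tag{4.3}$$

### 4.3. Estimators: real and virtual tracers

For each direction we define a smooth function $U(x,a)$ and a field $T$ computed from $Y$. The estimate of $U(a^\star)$ and its normalized error are
$$\hat U=K_tT(0),\qquad\xi=t^{-H}\big(U(a^\star)-\hat U\big).$$

**Normal directions.** Take $U=e\cdot F/\sqrt\lambda$ and $T=e\cdot Y/\sqrt\lambda$. Then $\nabla U(a_0)=n$. Lemma 2.1 and (4.2) give $\xi=O(1)$ and
$$\xi\simeq h^{-H}\big[(1-K)_h\,n\cdot\theta-\varepsilon\lambda^{-1/2}K_h\,e\cdot W\big](0).\tag{4.4}$$

**Tangential directions.** These occur only when $k<p$, so $G_0$ is invertible. Put
$$f=\rho^{-2\alpha},\quad R=(1+fG_0)^{-1},\quad\dot J=\partial_nJ(a_0),\quad\dot G=\partial_nG(a_0),\quad\vartheta=\theta/\varepsilon=(\sqrt f)_hW^0 .$$
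With $M=\frac12\int_*b^2f^2R\dot GR$, define
$$U=\lambda^{-1}\operatorname{tr}(MG)-e\cdot F,$$
$$T=\frac{h^D}{2\lambda}\Big[\varepsilon^{-2}(bf\dot GR)_hY\cdot(bR)_hY-\mathbb E\big[(bf\dot GR)_hW\cdot(bR)_hW\big]\Big]-e\cdot Y.$$
Here $e\in\mathbb R^k$ is chosen so that $\nabla U(a_0)\in\ker J_0$. For $\tau\in\ker J_0$, we have $\partial_\tau U(a_0)\to\mathcal I_{a_0}(n,\tau)/\lambda$ as $\kappa\to0$. Thus $\nabla U(a_0)\to n$.

By Lemma 2.1, inside each band filter evaluated at $x$, we may replace $Y/\varepsilon$ by $J\vartheta+W$, with $J$ frozen at its value $J(x,\theta(x))$. This changes $T(x)$ by $O(h^\beta)$. For a frozen matrix $J$, the field $J\vartheta+W$ has spectral density $1+fJJ^\top$. Separate the resulting product into its mean and its fluctuation. The mean is a Riemann sum with error $O(h)$, and we obtain
$$T=U(\theta)+\lambda^{-1}\sum_jv_j(\theta)q_j-\varepsilon\,e\cdot W+O(h^\beta).$$
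The $v_j$ are monomials in the entries of $J$, and the $q_j$ are quadratic fields at scale $h$. The field $q=\sum_jv_j(a_0)q_j$ has symbol $b^2Q$, where
$$Q=\tfrac12f\,Ry\cdot\dot GRy,\qquad y=\sqrt f\,J_0w^0+w,\qquad|Q|\le C\min(1,f).$$

We have $(h/\ell)^{D/2}=\ell^H$ and $\varepsilon K_\ell W=o(\ell^H)$. Lemmas 2.1 and 2.2 and (4.2) therefore give $\xi=O(1)$ and
$$\xi\simeq\ell^{-H}\big[(1-K)_\ell\,n\cdot\theta-\lambda^{-1}K_\ell q\big](0).\tag{4.5}$$

### 4.4. Variations that leave the data unchanged

We use the Gaussian divergence $\delta$ for the pair $(\theta,W)$, whose Cameron–Martin space is $\mathbb H\times L^2$. Let $X=(X^\theta,X^W)$ and $\Psi$ be square integrable together with their Malliavin derivatives. Then [12, §1.3]
$$\mathbb E[\partial_X\Psi]=\mathbb E[\Psi\,\delta(X)],\qquad\mathbb E\,\delta(X)^2=\mathbb E\|X\|^2+\mathbb E\operatorname{tr}(\mathrm DX\circ\mathrm DX).\tag{4.6}$$
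If $\Psi$ and its derivative are bounded, then $\delta(\Psi X)=\Psi\delta(X)-\partial_X\Psi$. All fields below have the required regularity, because $X^\theta$ is band-limited and the embedding $\mathbb H\subset L^2$ is Hilbert–Schmidt.

Call $X$ *invisible* if $X^W=-\varepsilon^{-1}J(\theta)X^\theta$. In that case $\partial_X$ annihilates every Fourier coefficient of $Y$. Apply (4.6) to $\psi(a^\star)$ times a smooth cylindrical function of $Y$. This gives
$$\mathbb E\big[X^\theta(0)\cdot\nabla\psi(a^\star)-\psi(a^\star)\delta(X)\,\big|\,Y\big]=0.\tag{4.7}$$
By separability, this holds almost surely for all $\psi\in C^1(\mathbb T^p)$ at once. Thus $\psi$ may depend on $Y$.

**Proposition 4.2.** *There are invisible fields $X_1,\dots,X_p$ such that*
$$t_i^H\delta(X_i)\simeq\lambda_i\xi_i,\qquad (t_i/t_j)^H\,\nabla U_j(a^\star)\cdot X_i^\theta(0)\simeq\lambda_i\sigma_i^2\,1_{\{i=j\}}.$$
*For fixed $\eta$ and $\kappa$, all these variables are bounded in $L^2$.*

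*Proof.* **Step 1: normal directions.** Take $X^\theta=\chi n$. Then
$$\delta(X)=\langle\chi n,\theta\rangle_{\mathbb H}-\varepsilon^{-1}\langle\chi J(\theta)n,W\rangle .$$
Conditioning on $\theta$ shows that replacing $J(\theta)$ by $J(a^\star)$ costs $o(h^{-H})$. Use (4.2)–(4.4), together with $J_0n=\sqrt\lambda\,e$ and $\varepsilon^{-1}h^D=\varepsilon h^{-2H}$. This gives $h^H\delta(X)\simeq\lambda\xi$.

**Step 2: an identity at one frequency.** Let $n$ be tangential. In this step, $\vartheta\in\mathbb R^p$ and $w\in\mathbb R^k$ are vectors. Put $v=R(J_0\vartheta+w)$ and $P=1-fJ_0^\top RJ_0$, and define the linear map
$$m(\vartheta,w)=f\big(P\dot J^\top v-J_0^\top R\dot J\vartheta\big).$$
The vector $d=\vartheta-fJ_0^\top w$ satisfies $RJ_0d=v-w$ and $Pd=\vartheta-fJ_0^\top v$. Hence
$$m\cdot d/f=v\cdot\dot JPd-RJ_0d\cdot\dot J\vartheta=w\cdot\dot J\vartheta-f\,v\cdot\dot JJ_0^\top v .$$
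Since $\dot G=\dot JJ_0^\top+J_0\dot J^\top$, this reads
$$m\cdot\vartheta/f-w\cdot(J_0m+\dot J\vartheta)=-Q.\tag{4.8}$$

**Step 3: the tangential field.** Choose a smooth field $Z(x,a)$ with $JZ\equiv0$ and $Z(a_0)=n$. For instance, project $n$ onto $\ker J(x,a)$ near $(0,a_0)$ and multiply by a cutoff. Differentiating $JZ=0$ and using the symmetry of second derivatives gives $J_0\nabla Z(a_0)=-\dot J$.

Let $\Gamma=(bm)_h(\vartheta,W)$, a free Gaussian field of size $O(h^{-D/2})$. Define
$$X^\theta=\chi\big(\phi_{h/\kappa}[Z(\theta)]+\varepsilon\Gamma\big),\qquad X^W=\chi J(\theta)\big(\varepsilon^{-1}(1-\phi)_{h/\kappa}[Z(\theta)]-\Gamma\big).$$
This field is invisible because $JZ=0$. It slides $\theta$ along the level sets at low frequencies and adjusts the frequencies of order $1/h$. We compare it with the affine field
$$\bar X^\theta=\chi(n+\varepsilon\Gamma),\qquad\bar X^W=-\chi\big(\dot J(1-\phi)_{h/\kappa}\vartheta+J_0\Gamma\big).$$

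The divergence of an affine field is its centred pairing with $(\theta,W)$. Therefore
$$\delta(\bar X)=\langle\chi n,\theta\rangle_{\mathbb H}+N\,K_\ell q'(0)-\big\langle\chi\dot J(1-\phi)_{\kappa h}\vartheta,W\big\rangle,$$
where the middle term is the centred version of
$$\int\chi\,\big[\Gamma\cdot(1/f)_h\vartheta-(J_0\Gamma+\dot Jb_h\vartheta)\cdot W\big].$$
Since $\chi$ has frequencies $o(1/h)$, the second factor in each product can be passed through a band filter equal to $1$ near the support of $b$. Thus $q'$ is a quadratic field at scale $h$. By (4.8), its symbol is $-bQ$.

By Lemma 2.2, the variance of $\ell^{-H}K_\ell(q+q')(0)$ tends to $2\int_*K^2\int_*(b-b^2)^2|Q|^2$, which vanishes as $\kappa\to0$. The last term of $\delta(\bar X)$ has variance at most $C\kappa^{2H}N$. Both variables are free. From (4.2), (4.3) and (4.5), we conclude that
$$\ell^H\delta(\bar X)\simeq\lambda\xi.\tag{4.9}$$

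**Step 4: the nonlinear remainder.** Let $\bar a=\phi_\ell\theta(0)=a^\star+O(\ell^H)$. Like $a^\star$, it has a bounded density given all free variables. Let $0\le\gamma\le1$ be smooth, equal to $1$ on $B_{2r}$ and supported in $B_{3r}$. We apply (4.6) to $V=\gamma(\bar a)(X-\bar X)$. In this step $C$ may depend on $K$, but not on $\kappa$ or $r$.

*The norm of $V^\theta$.* We have $V^\theta=\gamma(\bar a)\chi\,(\phi_{h/\kappa}[Z(\theta)]-n)$. Decompose $\phi_{h/\kappa}$ into pieces $\phi_s-\phi_{2s}$, with $s=2^jh/\kappa\le\ell$, and a last piece $\phi_{s'}$ with $s'\asymp\ell$. Lemma 2.1 gives
$$\mathbb E\big[\gamma(\bar a)^2\,|(\phi_s-\phi_{2s})[Z(\theta)](x)|^2\big]\le(Cr^p+o(1))\,s^{2H}.$$
After multiplication by $\chi$, this piece has frequencies $O(1/s)$. It thus contributes at most $(Cr^{p/2}+o(1))(\ell/s)^{D/2}$ to the norm of $V^\theta$ in $L^2(\mathbb P;\mathbb H)$.

Where $\gamma(\bar a)\neq0$, the last piece satisfies $|\phi_{s'}[Z(\theta)](x)-n|\le Cr+O(\ell^\beta+|x|^\beta)$. It contributes at most $(Cr^{1+p/2}+o(1))\ell^{-H}$. Summing the geometric series,
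$$\mathbb E\|V^\theta\|_{\mathbb H}^2\le C(\kappa^D+r^2)r^pN+o(N).$$

*The norm of $V^W$.* By Lemma 2.1,
$$V^W=\gamma(\bar a)\chi\Big[\big((J\nabla Z)(\theta)+\dot J\big)(1-\phi)_{h/\kappa}\vartheta-(J(\theta)-J_0)\Gamma+O(h^{\beta-D/2})\Big].$$
Both coefficients vanish at $(0,a_0)$, and they multiply free fields of size $O(h^{-D/2})$. Hence $\mathbb E\|V^W\|^2\le C_\kappa r^{p+2}N+o(N)$.

*The trace.* The component $V^\theta$ does not depend on $W$. So $\mathrm DV$ is block triangular, and only its diagonal blocks contribute to the trace of its square. The first block is
$$v\mapsto\gamma(\bar a)\,\chi\,\phi_{h/\kappa}[\nabla Z(\theta)v]+\big(\nabla\gamma(\bar a)\cdot\phi_\ell v(0)\big)\,\chi\,\big(\phi_{h/\kappa}[Z(\theta)]-n\big).$$
Its range lies in a finite-dimensional space of trigonometric polynomials. The trace of its square can therefore be computed in $L^2$ instead of $\mathbb H$. In $L^2$, the two terms have Hilbert–Schmidt norms at most $C\gamma(\bar a)\kappa^{D/2}\sqrt N$ and $C_r$.

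The second block is a band filter followed by multiplication by $-\gamma(\bar a)\chi\,(J(\theta)-J_0)$. Its mean squared Hilbert–Schmidt norm is at most $C_\kappa r^{p+2}N+o(N)$.

Together, these bounds give
$$\mathbb E\,\delta(V)^2\le(C\kappa^D+C_\kappa r^2)\,r^pN+o(N).$$
The same estimates with $\gamma\equiv1$ show that $\ell^H\delta(X-\bar X)$ is bounded in $L^2$. Moreover $\delta(V)=\gamma(\bar a)\,\delta(X-\bar X)+O(1)$, and the event $\{a^\star\in B_r,\ \gamma(\bar a)\ne1\}$ is negligible. By the Cauchy–Schwarz inequality,
$$[\![\ell^H\delta(X-\bar X)]\!]\le C\kappa^{D/2}.$$
With (4.9), this proves the first relation of the proposition.

**Step 5: values at the origin.** A normal field has $X^\theta(0)=\chi(0)n$. A tangential field has $X^\theta(0)=\chi(0)Z(a^\star)+O(h^H)$. If $t_i=t_j$, the second relation follows from (4.1) and $\nabla U_j(a_0)\to n_j$. If $t_i=h$ and $t_j=\ell$, its left side is $o(1)$. If $t_i=\ell$ and $t_j=h$, then $\nabla U_j\cdot Z=0$, so its left side is $O(\ell^H)$. $\square$

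### 4.5. Proof of Theorem 4.1

Let $\Omega_\varepsilon$ be the event of (3.2) for $B=B_r$ and a smaller concentric closed ball $B'$. Since $I$ has no symmetry, $\Omega_\varepsilon$ is contained in $\{a^\star\in B_r\}$ up to a negligible event.

Let $\mathsf N\sim\mathcal N(0,\operatorname{diag}\sigma_i^2)$. We use the generator form of Stein's method [6]. For a smooth $\varphi$ whose gradient and Hessian are bounded by $1$, put
$$\psi_i(y)=-\int_0^\infty e^{-s}\,\mathbb E\,\partial_i\varphi\big(e^{-s}y+\sqrt{1-e^{-2s}}\,\mathsf N\big)\,ds .$$
Then $|\psi_i|\le1$ and $|\nabla\psi_i|\le1$. The Ornstein–Uhlenbeck equation gives
$$\varphi(y)-\mathbb E\varphi(\mathsf N)=\sum_i\big(\sigma_i^2\partial_i\psi_i(y)-y_i\psi_i(y)\big).$$

Given $Y$, the vector $\xi$ is a smooth function of $a^\star$. Apply (4.7) to $\psi_i(\xi)$ and the field $t_i^HX_i/\lambda_i$, and sum over $i$. Let $d_Y$ be the supremum over $\varphi$ of $|\mathbb E[\varphi(\xi)\mid Y]-\mathbb E\varphi(\mathsf N)|$. Then $d_Y$ is at most a constant times the conditional mean of the absolute errors in Proposition 4.2. For small $\kappa$, and then for all small $r$, we obtain
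$$\limsup_\varepsilon\mathbb E[1_{\Omega_\varepsilon}d_Y]\le C\eta\,r^p.$$
Mollifying Lipschitz functions shows that the corresponding $\mathcal W_1$ distance is at most $C(d_Y+\sqrt{d_Y})$. Since $\mathbb P(\Omega_\varepsilon)\le Cr^p+o(1)$,
$$\limsup_\varepsilon\mathbb E\big[1_{\Omega_\varepsilon}\mathcal W_1\big(\mathrm{Law}(\xi\mid Y),\mathrm{Law}(\mathsf N)\big)\big]\le C\sqrt\eta\,r^p.$$

For small $\kappa$ and $r$, the map $\mathbf U=(U_1,\dots,U_p)$ is a chart on $B_{2r}$. Its Jacobian is close to the orthogonal matrix with rows $n_i$. Set $\hat a=\mathbf U^{-1}(\hat U_1,\dots,\hat U_p)$ when this is defined, and $\hat a=a_0$ otherwise. On $\Omega_\varepsilon$, outside a negligible event, Taylor's formula gives
$$\Big|\Xi-\Big(\sum_{i\le k'}\sqrt{\lambda_i}\,\xi_ie_i,\ \sum_{i>k'}\xi_in_i\Big)\Big|\le\eta|\xi|$$
at $a=a^\star$, once $\kappa$, $r$ and $\varepsilon$ are small. When $k\le p$, the first components agree exactly. The negligible event does not matter because $|\Xi|\le Ch^{-H}$.

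The linear map in the last display sends the law of $\mathsf N$ to $\mathcal N_{a_0}$, and $\mathcal N_a$ is continuous in $a$. We have therefore proved the following. For every regular $a_0$ and $\eta'>0$, all sufficiently small balls $B_r$ about $a_0$ admit estimators with
$$\limsup_\varepsilon\mathbb E\big[1_{\Omega_\varepsilon}\mathcal W_1(\tilde\mu,\mathcal N_{a^\star})\big]\le\eta'\,|B_r| .$$

By Vitali's covering theorem, there are finitely many disjoint such balls whose inner balls $B'$ contain $a^\star$ with probability at least $1-\eta'$. Their events $\Omega_\varepsilon$ are disjoint up to negligible sets. On each event, use the corresponding estimator. Markov's inequality gives
$$\limsup_\varepsilon\mathbb P\big(\mathcal W_1(\tilde\mu,\mathcal N_{a^\star})>\sqrt{\eta'}\big)\le\eta'+\sqrt{\eta'} .$$
Letting $\eta'$ tend to zero slowly enough with $\varepsilon$ completes the proof. $\square$

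## 5. The Meteorological Inverse Problem

For AMVs, take $D=p=2$ and $F(x,a)=\mathsf m(x)I(x+a)$. Here $I$ is the later image. The smooth mask $\mathsf m$ vanishes where data are missing and satisfies $\mathsf m(0)=1$. This is the white-noise form of the warping model of [8], with the later image known. In this case
$$\nu=\frac1{H+1},\qquad c_0=\frac{\nu}{4\sin\pi\nu}.$$

**Corollary 5.1.** *Let $H>0$, and let $I$ be periodic, analytic and without symmetry.*

*(i) Suppose $k=1$. Let $g=|\nabla I|^2$, and let $\tau$ be the unit tangent to the level line. Then, in probability,*
$$\varepsilon^{-H/(H+1)^2}\,\mathcal E\ \to\ \sqrt{\frac{2c_0}{\pi}}\,\Big[\frac{c_0(1-\nu)}2\,g^{\nu-2}(\partial_\tau g)^2\Big]^{-(1-\nu)/2},$$
*where the right side is evaluated at $a^\star$ and is almost surely finite and positive.*

*(ii) Suppose $k\ge2$ and $\nabla I$ has rank two somewhere. Then $\varepsilon^{-H/(H+1)}\mathcal E$ converges in probability to the mean norm of $\mathcal N\big(0,c_0(J^\top J)^{\nu-1}\big)$, with $J=J(a^\star)$.*

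*Proof.* In case (i), Remark 1 shows that Theorem 4.1 applies. Differentiating (2.1) gives
$$\mathcal I_a(\tau,\tau)=\tfrac12c_0(1-\nu)\,g^{\nu-2}(\partial_\tau g)^2 .$$
Convergence in $\mathcal W_1$ gives the expected error of $\hat a$. No other centre does better in the limit, because the limit law is symmetric.

In case (ii), Theorem 3.1 confines $\mu$ to a neighbourhood of $a^\star$ on which $I$ is an embedding, up to a mass smaller than any power of $\varepsilon$. It remains to invert $I$ in the first component of $\Xi$. $\square$

For $H=1$, the exponent used in the experiments of [8], one tracer gives
$$\mathcal E\sim 2^{1/4}\pi^{-1/2}\,\frac{g^{3/8}}{|\partial_\tau g|^{1/2}}\ \varepsilon^{1/4}.$$
The error thus depends on the contrast and on its variation along the level line. The curvature of the level line does not enter. The exponent $H/(H+1)^2$ is largest at $H=1$.

*Remark 2.* For $H=1$ and $k=1$, we have $h=\ell^2$. Use tangential and normal Cartesian coordinates at $\hat a$, scaled by $\ell$ and $h$ respectively. By Theorem 4.1 and Taylor's formula, the posterior converges weakly, in probability, to the law of
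$$\Big(\mathsf N_2,\ \frac{\mathsf N_1-\frac12\nabla^2I(\tau,\tau)\,\mathsf N_2^2}{|\nabla I|}\Big),$$
where $\mathsf N_1$ and $\mathsf N_2$ are the two independent Gaussian limits. Where the level line is curved, this law is not Gaussian. The expected endpoint error is nevertheless asymptotically that of a Gaussian.

## 6. Conclusions

For a known periodic analytic image and a displacement drawn from the prior, the only ambiguity that can survive at vanishing noise is a symmetry of the image. In the plane, in the absence of symmetry, the component hidden from the likelihood has a Gaussian posterior limit with an explicit rate and variance. This gives an exact asymptotic benchmark for approximate samplers such as that of [8].

The results concern the posterior itself. They say nothing about its chilled versions or about the speed of Markov chains. They also rely on knowing the small-scale spectrum of the wind, including its amplitude.

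Three problems remain open. The first is to treat an unknown reference image. The second is to cover divergence-free priors, such as those of [7]. The third is to find the sharp rates when $(I,G)$ does not determine the position locally, as for one tracer in three dimensions, where Theorem 3.1 still gives consistency up to symmetry.

## Appendix A. Proof of Lemma 2.1

The variance of a component of $m_t\theta(x)$ is at most $C\sum_{|j|\ge c/t}|j|^{-2\alpha}\le Ct^{2H}$.

On periodic functions, $m_t$ is a multiple of the identity plus convolution over $\mathbb R^D$ with a kernel $t^{-D}k^{(t)}(\cdot/t)$. The family $k^{(t)}$ is bounded in the Schwartz class. For small $t$, this operator annihilates polynomials, because its symbol vanishes near the origin.

Choose a non-integer $s<H$ with $s+\min(s,1)\ge H+\beta$. By the Kolmogorov and Fernique theorems [4], $\|\theta\|_{C^s}$ has all moments. Write $\theta(x+v)=P(v)+R(v)$, where $P$ is the Taylor polynomial of degree $\lfloor s\rfloor$ and $|R(v)|\le C\|\theta\|_{C^s}|v|^s$. For $|v|\le1$,
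$$u(x+v,\theta(x+v))=u(x+v,P(v))+\nabla u(x,\theta(x))\cdot R(v)+O\big(|v|^{s+\min(s,1)}\big).$$
The first term on the right is a polynomial in $v$, up to $O(|v|^{H+1})$. The remainders grow at most polynomially for $|v|>1$, and all constants are polynomial in $\|\theta\|_{C^s}$. Apply $m_t$ at $v=0$, and use $m_tR(0)=m_t\theta(x)$. $\square$

## Appendix B. Proof of Lemma 2.2

For deterministic $\chi\in L^2$, the variable $t^{-D}\int\chi q$ is a centred quadratic form in $z$. Its operator is $\sum(m'_t)^\top\chi\,m_t$, and its variance is twice the squared Hilbert–Schmidt norm of the symmetric part of that operator. The Fourier blocks of the operator are
$$\hat\chi(j'-j)\sum m'(t\Lambda_{j'})^\top m(t\Lambda_j),\qquad\Lambda_j=(1+4\pi^2|j|^2)^{1/2}.$$
Only $O(t^{-D})$ values of $j$ contribute. All moment norms of a Gaussian quadratic form are equivalent, so
$$\int\chi q=O\big(t^{D/2}\|\chi\|_{L^2}\big).\tag{B.1}$$

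Take for $\chi$ the kernel $k_s$ of $K_s$, which satisfies $s^D\|k_s\|_{L^2}^2\to\int_*K^2$. This gives the first bound. Only pairs with $t|j-j'|=O(t/s)$ contribute. We may therefore replace $j'$ by $j$ in the symbols, and the limit of the variance follows from a Riemann sum.

For the last assertion, let $\bar\theta=\phi_{Ct}\theta$, with $C$ so large that the frequencies of $\bar\theta$ are disjoint from those entering $q$. Then $\bar\theta$ is independent of $q$, and $\theta-\bar\theta=O(t^H)$. Since $q=O(1)$, replacing $\theta$ by $\bar\theta$ on both sides costs $O(t^H)$. Conditionally on $\bar\theta$, apply (B.1) with
$$\chi(x')=k_s(x-x')\big[u(x',\bar\theta(x'))-u(x,\bar\theta(x))\big],$$
whose $L^2$ norm is $O(s^{\beta-D/2})$. $\square$
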